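# Tight Convergence Rates of Expected Improvement and Entropy Search for Mean-Variance Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization (BO) of a weighted sum of the mean and the negative standard deviation of a blackbox function in a random environment. Iwazaki, Inatsu and Takeuchi solved this problem with confidence bounds. They set aside expected improvement (EI) and entropy search (ES) because the posterior of the standard deviation is hard to work with. We ask how EI and ES would perform if this posterior were available exactly. For a finite design set, we prove matching upper and lower bounds: the worst-case regret after $T$ evaluations is the error of truncating the prior to $\Theta(\ln T)$ eigenfunctions. For a Matérn-$\nu$ kernel with $d_2\le2\nu$ environmental parameters, accuracy $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-d_2/\nu}))$ evaluations. For the Gaussian kernel, the cost is polynomial if $d_2=1$ and superpolynomial if $d_2\ge2$. Without the standard deviation term, the same algorithms need only $\epsilon^{-2-o(1)}$ evaluations. The results for ES assume that the prior makes the designs independent. We also give a correction that restores a polynomial rate for EI.

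## 1 Introduction

The performance $f(x,w)$ of a product often depends on a design $x$, which the engineer chooses, and on a random environment $w$. A good design has a large mean $F_1(x)=\mathbb E_w[f(x,w)]$ and a large negative standard deviation $F_2(x)=-\sqrt{\mathbb V_w[f(x,w)]}$. Iwazaki, Inatsu and Takeuchi [1] introduced a Gaussian process (GP) framework for this trade-off. In their multi-task scenario, the objective is $G=\alpha F_1+(1-\alpha)F_2$.

Section 3 of [1] begins by considering an obvious approach: compute the posterior of the objectives and apply EI or ES. The authors reject it because the posterior of $F_2$ is difficult to handle. That difficulty is computational, and sampling posterior paths can overcome it. In this paper we ask whether the approach would then work.

We show that there is also a statistical obstacle. Suppose that a design with zero variance has been evaluated $n$ times. Posterior paths still fluctuate in $w$, and this fluctuation is counted as risk. The posterior places the standard deviation near $\sqrt{D(n)/n}$, where the effective dimension $D(n)$ tends to infinity, while its spread is only $O(n^{-1/2})$. It is thus pessimistic by about $\sqrt{D(n)}$ standard errors. Within $T$ steps, EI and ES revisit only designs that trail by $O(\sqrt{\ln T})$ standard errors. They can therefore abandon the best design once $D(n)$ exceeds a multiple of $\ln T$.

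We prove that this happens with probability close to one, starting from no data, and that it determines the worst-case rate. The analysis also covers upper confidence bounds (UCB) given by exact posterior quantiles.

**Related Work.** The confidence-bound approach of [1] has been extended to general risk measures [2, 3], and a related method handles heteroscedastic noise [4]. Acquisition functions based on the posterior of a risk measure appear in [5, 6]. The guarantee for posterior sampling in [6] averages over the prior. We instead take $f$ to be a fixed element of a reproducing kernel Hilbert space (RKHS), as in [1].

For risk-neutral problems, Bull [7] proved polynomial rates for noise-free EI, and Ryzhov [8] found the sampling allocation of EI on a fixed finite instance. Recent work gives near-optimal rates for a noisy EI method with the Gaussian kernel [9] and shows that noise-free EI can have linear cumulative regret [10]. To our knowledge, no rates were known for EI or ES with a mean-variance objective.

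The miscalibration of Gaussian posteriors for high-dimensional norms goes back to Stein [11]; see also Freedman [12]. The closest bandit results concern Thompson sampling. Zhang and Combes [13] showed that a concentrated, pessimistic posterior can exclude the best combinatorial action for a time exponential in the dimension. Hamidi and Bayati [14] gave related examples for linear bandits. Our lower bound shares this exclusion mechanism. Here, however, the relevant dimension grows with the algorithm's own sampling, the algorithms are improvement-based and information-based, and we prove matching upper bounds.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X\subset\mathbb R^{d_1}$ have $K\ge2$ elements, and let $\Omega=[0,1]^{d_2}$. The environment has a known density $p$, bounded above and below by positive constants. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $h_x=h(x,\cdot)$.

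At step $t$, the algorithm selects $x_t$. It then observes $w_t\sim p$ and $y_t=f(x_t,w_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We assume $\|f\|_k\le B$, where $\|\cdot\|_k$ is the norm of the RKHS $\mathcal H_k$ and $B>0$.

**Models.** The prior is $\mathcal{GP}(0,k)$, and $\sigma_{t-1}^2(x,w)$ is the posterior variance at step $t$. We make two assumptions on $k$.

- **(K1)** $k((x,w),(x,w'))=k_\Omega(w,w')$ for every $x$. The kernel $k_\Omega\le1$ is Hölder continuous, and its RKHS $(\mathcal H_\Omega,\|\cdot\|_\Omega)$ is dense in $L^2(p)$.
- **(K2)** For $h\in\mathcal H_\Omega$, let $h^{[x]}$ equal $h$ at design $x$ and zero at all other designs. Then $\|h^{[x]}\|_k\le C\|h\|_\Omega$.

The Gaussian and Matérn kernels on $\mathbb R^{d_1+d_2}$ satisfy both (Appendix B).

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $k_\Omega$ on $L^2(p)$, with orthonormal eigenfunctions $\phi_j$. Define
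$$\tau(s)=\sum_{j>s}\lambda_j,\qquad r(n)^2=\sum_j\frac{\lambda_j}{1+n\lambda_j},\qquad D(n)=n\,r(n)^2 .$$
Thus $\sqrt{\tau(s)}$ is the root mean square error of truncating a prior path to $s$ eigenfunctions. The function $r$ decreases to $0$. The function $D$ increases to $\infty$, with increments at most $\sum_j\lambda_j\le1$. Moreover,
$$\tfrac12\tau(2D(n))\le r(n)^2\le\tau(s)+s/n\qquad(s\ge0).\tag{1}$$
The first inequality holds because at most $2D(n)$ indices satisfy $n\lambda_j\ge1$.

### 2.2 Objective Function and Optimization Goal

Fix $\alpha\in(0,1]$. For $h\in L^2(p)$, put $h^c=h-\langle1,h\rangle$ and
$$\mathcal G(h)=\alpha\langle1,h\rangle-(1-\alpha)\|h^c\|.$$
The objective of [1] is $G(x)=\mathcal G(f_x)$. With $x^*$ a maximizer, the *regret* of an estimated solution $\hat x$ is $G(x^*)-G(\hat x)$.

Positive constants $c,C$ may change from line to line. They, and the meaning of "large $T$", may depend on $\mathcal X,k,p,\sigma,B,\alpha$ and the parameters $\delta,\zeta$ below. They never depend on $f$ or $T$.

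## 3 Methods

### 3.1 Algorithms

At a given step, let $\tilde f$ follow the current posterior, with probability $\tilde{\mathbb P}$ and expectation $\tilde{\mathbb E}$. Put
$$\tilde G_x=\mathcal G(\tilde f_x),\qquad m_x=\tilde{\mathbb E}\tilde G_x,\qquad \bar m=\max_xm_x,\qquad X^*=\operatorname*{argmax}_x\tilde G_x.$$
Each algorithm selects a maximizer of one of the following functions, with any fixed tie-breaking rule.

- **EI** [15]: $\mathrm{EI}(x)=\tilde{\mathbb E}(\tilde G_x-\bar m)_+$.
- **ES** [16]: $\mathrm{ES}(x)$ is the mutual information between $X^*$ and a new observation $(w,\tilde f(x,w)+\eta)$.
- **UCB** (after [17]): $\mathrm{UCB}(x)$ is the $(1-e^{-L})$-quantile of $\tilde G_x$, where $L\ge\ln T$.

For EI and ES we set $L=\ln T$. Whenever ES is used, we assume independent designs, that is, $k=\mathbf 1\{x=x'\}k_\Omega$.

To define the estimated solution, take a design selected most often in the $T$ steps. The last step at which it is selected is the *reporting step*. We let $\hat x_T$ maximize $m_x$ at that step. Theorem 4.1 also covers every other way of choosing $\hat x_T$.

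### 3.2 Corrected Expected Improvement

*Corrected EI* is EI with $\tilde G_x$ replaced throughout by
$$\tilde G_x+(\ln T)\Big(\int_\Omega\sigma_{t-1}^2(x,w)p(w)\,\mathrm dw\Big)^{1/2}.$$
The added term offsets the posterior uncertainty that would otherwise be counted as risk.

## 4 Theoretical Results

The first two theorems bound the regret from below and from above. The proofs are in Appendix A.

**Theorem 4.1.** *Let $\alpha<1$, $\delta\in(0,1/2)$ and $\lambda_j=O(j^{-2})$. Run EI, UCB or ES, in the last case with $K\ge3$. There are $c,C$ such that the following hold for all large $T$ with $\tau(CL)\ge L/\sqrt T$.*

1. *There is an $f$ with $\|f\|_k\le B$ and a unique optimal design $x^*$ such that, with probability at least $1-\delta$, the design $x^*$ is evaluated at most $CL/\tau(CL)$ times and*
$$G(x^*)-G(\hat x_T)\ge c\sqrt{\tau(CL)}.$$
2. *For any estimated solution computed from the collected data, there is an $f$ with $\|f\|_k\le B$ on which its regret is at least $c\sqrt{\tau(CL)/L}$ with probability at least $1/2-\delta$.*

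**Theorem 4.2.** *Let $\delta,\zeta\in(0,1)$, and run EI, UCB or ES. For all large $T$ and every $f$ with $\|f\|_k\le B$, with probability at least $1-\delta$,*
$$G(x^*)-G(\hat x_T)\le C\sqrt{\tau(cL)}+C\sqrt{L/T^{1-\zeta}}.$$
*If $\alpha=1$, the first term can be omitted.*

Let $\epsilon_T$ be the infimum of those $\epsilon$ such that, for every $f$ with $\|f\|_k\le B$, the regret is at most $\epsilon$ with probability at least $1/2$.

**Corollary 4.1.** *Let $\alpha<1$, $\lambda_j=O(j^{-2})$ and $L=\ln T$, with $K\ge3$ for ES. For each of the three algorithms, $\epsilon_T$ decays at least polynomially in $T$ if and only if $\lambda_j$ decays at least exponentially in $j$. In particular:*

| Kernel $k_\Omega$ | $\epsilon_T$ |
|---|---|
| Matérn, $\nu\ge d_2/2$ | $\Theta\big((\ln T)^{-\nu/d_2}\big)$ |
| Gaussian, $d_2\ge2$ | $\exp\big(-\Theta((\ln T)^{1/d_2}\ln\ln T)\big)$ |
| Gaussian, $d_2=1$ | at most $T^{-1/2+o(1)}$ |

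For $\alpha=1$, the regret is at most $T^{-1/2+o(1)}$ in every row. Thus any positive weight on the standard deviation destroys the polynomial rate in the first two rows. The algorithm of [1] keeps a polynomial rate for Gaussian and sufficiently smooth Matérn kernels. Its use of confidence bounds therefore has a statistical advantage as well as a computational one.

Posterior quantiles can also give a polynomial rate, but only at extreme levels. For the Matérn kernels above, every $L=T^{o(1)}$ gives $\epsilon_T\asymp L^{-\nu/d_2}$. The choice $L=T^{d_2/(2\nu+d_2)}$ gives $\epsilon_T\le T^{-\nu/(2\nu+d_2)+o(1)}$. Corrected EI achieves this rate without such tuning.

**Theorem 4.3.** *Let $\delta\in(0,1)$. For all large $T$ and every $f$ with $\|f\|_k\le B$, corrected EI has regret at most $C\,r(T)\ln T$ with probability at least $1-\delta$. For every Matérn kernel, this is $O(T^{-\nu/(2\nu+d_2)}\ln T)$.*

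## 5 Conclusion

We determined how EI, ES and posterior-quantile UCB perform in mean-variance BO when they use the exact posterior. In the worst case, EI and ES resolve only $\Theta(\ln T)$ eigenfunctions of the environment at the best design.

As usual for worst-case bounds, the hard function depends on $T$. Our results assume fixed hyperparameters. We have not treated ES with correlated designs, or lower bounds for Matérn kernels with $\nu<d_2/2$.

## References

[1] S. Iwazaki, Y. Inatsu, I. Takeuchi. Mean-variance analysis in Bayesian optimization under uncertainty. AISTATS, 2021. arXiv:2009.08166.

[2] Y. Inatsu, S. Takeno, H. Hanada, K. Iwata, I. Takeuchi. Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. arXiv:2301.11588.

[3] Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.

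[4] A. Makarova, I. Usmanova, I. Bogunovic, A. Krause. Risk-averse heteroscedastic Bayesian optimization. NeurIPS, 2021.

[5] S. Cakmak, R. Astudillo, P. Frazier, E. Zhou. Bayesian optimization of risk measures. NeurIPS, 2020.

[6] Q. P. Nguyen, Z. Dai, B. K. H. Low, P. Jaillet. Optimizing conditional value-at-risk of black-box functions. NeurIPS, 2021.

[7] A. D. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[8] I. O. Ryzhov. On the convergence rates of expected improvement methods. Operations Research, 2016.

[9] S. Wang, J. Xia, H. Wang, S. H. Ng. Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.

[10] J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland, C. G. Petra. On the cumulative regret of efficient global optimization. arXiv:2603.25311.

[11] C. Stein. An example of wide discrepancy between fiducial and confidence intervals. Ann. Math. Statist., 1959.

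[12] D. Freedman. On the Bernstein–von Mises theorem with infinite-dimensional parameters. Ann. Statist., 1999.

[13] R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502.

[14] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[15] D. R. Jones, M. Schonlau, W. J. Welch. Efficient global optimization of expensive black-box functions. J. Global Optim., 1998.

[16] P. Hennig, C. J. Schuler. Entropy search for information-efficient global optimization. JMLR, 2012.

[17] E. Kaufmann, O. Cappé, A. Garivier. On Bayesian upper confidence bounds for bandit problems. AISTATS, 2012.

[18] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[19] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[20] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. I: Trans. AMS, 1963. II: Arch. Rational Mech. Anal., 1964.

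## A Proofs

We use standard facts about Gaussian measures [18]: concentration of Lipschitz functions, Dudley's entropy bound, the Cameron–Martin formula, integration by parts and Hermite expansions. We also use the Maurey–Pisier inequality $\mathbb E|F-\mathbb EF|\le C\,\mathbb E|\nabla F|$, where $F$ is a Lipschitz function of independent standard normal variables and $C$ is absolute.

### A.1 Uniform Bounds on the Posterior

For each design $x$, draw its sequence $(w_{x,l},\eta_{x,l})_{l\ge1}$ in advance. The posterior at any step is then determined by the *state* $n=(n_x)_x$, where $n_x\ge1$ is one plus the number of past evaluations of $x$. We prove bounds for all states at once, so they apply to any adaptive algorithm.

For $h\in\mathcal H_\Omega$, define
$$q_{x,i}(h)=\|h\|_\Omega^2+\sigma^{-2}\sum_{l<i}h(w_{x,l})^2,\qquad \bar q_i(h)=\mathbb E\,q_{x,i}(h)\asymp\|h\|_\Omega^2+i\|h\|^2 .$$

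**Lemma A.1.** *There is $b\in(0,1)$ such that, with probability at least $1-\delta/2$, for all $x$ and $i$,*
$$|q_{x,i}-\bar q_i|\le Ci^{-b}\bar q_i\qquad\text{and}\qquad q_{x,i}\asymp\bar q_i.$$

*Proof.* By (K1), $|h(w)-h(w')|^2\le C\|h\|_\Omega^2|w-w'|^\gamma$ for some $\gamma>0$. Averaging over the points $w'\in\Omega$ within distance $i^{-1/(\gamma+d_2)}$ of $w$ gives
$$\sigma^{-2}h(w)^2\le R\,\bar q_i(h),\qquad R=Ci^{-3b},\quad 3b=\gamma/(\gamma+d_2).$$
Equip $\mathcal H_\Omega$ with the squared norm $\bar q_i$. The forms $\sigma^{-2}h(w_{x,l})^2$, $l<i$, define independent positive rank-one operators $Y_l$ of norm at most $R$, with $\sum_l\mathbb EY_l\preceq I$.

We apply [19, Theorem 7.7.1]. It states that if $X_l\preceq RI$ are independent centered symmetric matrices, $V\succeq\sum_l\mathbb EX_l^2$ and $v=\|V\|_{\rm op}$, then for $s\ge\sqrt v+R/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lX_l\Big)\ge s\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$
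Take $X_l=\pm(Y_l-\mathbb EY_l)$ and $V=R(\sum_l\mathbb EY_l+P_0)$, where $P_0$ is a rank-one projection. Then $R\le v\le2R$ and $\operatorname{tr}V\le R(iR+1)$.

Apply the inequality with $s=i^{-b}$ on increasing finite-dimensional subspaces, and pass to the limit. For large $i$, the bound $|q_{x,i}-\bar q_i|\le i^{-b}\bar q_i$ fails with probability at most $Ci\exp(-ci^b)$. For a suitable constant $i_0$, these probabilities sum to at most $\delta/2$ over $x$ and $i\ge i_0$. For $i<i_0$, both forms are comparable to $\|h\|_\Omega^2$. ∎

From now on, we condition on environments satisfying Lemma A.1. Define an operator $Q_n$ on $\mathcal H_k$ by
$$q_n(h)=\langle h,Q_nh\rangle_k=\|h\|_k^2+\sigma^{-2}\sum_x\sum_{l<n_x}h(x,w_{x,l})^2 .$$
Restriction to one design does not increase the RKHS norm. Together with (K2) and Lemma A.1, this gives
$$q_n(h)\asymp\sum_x\big(\|h_x\|_\Omega^2+n_x\|h_x\|^2\big).\tag{2}$$

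Write $\tilde f_x=\mu_x+Z_x$, where $Z_x$ is centered and has covariance $\Sigma_x$ on $L^2(p)$. The form $q_n$ is the squared Cameron–Martin norm of the posterior. Hence
$$\langle g,\Sigma_xg\rangle=\sup_{h\ne0}\frac{\langle g,h_x\rangle^2}{q_n(h)}\asymp\sum_j\frac{\lambda_j\langle g,\phi_j\rangle^2}{1+n_x\lambda_j}.\tag{3}$$
In particular, $\operatorname{tr}\Sigma_x\asymp r(n_x)^2$ and $\|\Sigma_x\|_{\rm op}\le C/n_x$.

Fix an integer $N\in[1,T]$, on which no constant will depend, and put
$$\Lambda=\Lambda(n)=\ln\big(e+\max_x|\ln(n_x/N)|\big).$$
During the first $T$ steps, $1\le\Lambda\le\ln(e+\ln T)=o(L)$. Let $g_x=\alpha-(1-\alpha)f_x^c/\|f_x^c\|$, with $g_x=\alpha$ if $f_x^c=0$. Note that $\|g_x\|\le1$.

**Lemma A.2.** *With conditional probability at least $1-\delta/2$, for all $n$, all $x$ and $g\in\{1,g_x\}$,*
$$\|\mu_x-f_x\|\le C\big(r(n_x)+\sqrt{\Lambda/n_x}\big),\qquad|\langle g,\mu_x-f_x\rangle|\le C\sqrt{\Lambda/n_x}.$$

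*Proof.* We have $\mu-f=-Q_n^{-1}f+e_n$, where
$$e_n=\sigma^{-2}Q_n^{-1}\sum_x\sum_{l<n_x}\eta_{x,l}\,k(\cdot,(x,w_{x,l})).$$
Since $q_n(Q_n^{-1}f)\le B^2$, the first term contributes at most $C/\sqrt{n_x}$ by (2).

In $\mathcal H_k$, we have $\operatorname{Cov}(e_n,e_{n'})=Q_n^{-1}(Q_n-I)Q_{n'}^{-1}$ whenever $n\le n'$ coordinatewise. Therefore $\operatorname{Cov}(e_n)\preceq Q_n^{-1}$, and
$$\operatorname{Cov}(e_n-e_{n'})=Q_n^{-1}-Q_{n'}^{-1}-(Q_n^{-1}-Q_{n'}^{-1})^2\preceq Q_n^{-1}-Q_{n'}^{-1}.\tag{4}$$

Consider the states in a box $\prod_x[2^{j_x},2^{j_x+1})$, with distance $\rho=\max_x2^{-j_x}|n_x-n'_x|$. If $n_x\ne n_x'$, then $2^{-j_x}\le\rho$. For $n\le n'$ in the box, Lemma A.1 and (2) thus give $q_{n'}\le(1+C\rho^b)q_n$. So the right side of (4) is at most $C\rho^bQ_n^{-1}$.

Let $\mathcal Ph$ be either $h_x$ or $\langle g,h_x\rangle$, and let $s$ be $r(2^{j_x})$ or $2^{-j_x/2}$, respectively. By (3),
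$$\mathbb E\|\mathcal Pe_n\|^2\le Cs^2,\qquad\mathbb E\|\mathcal P(e_n-e_{n'})\|^2\le Cs^2\rho^b.$$
The second bound extends to all pairs in the box by passing through their coordinatewise minimum.

The process $\|\mathcal Pe_n\|$ therefore has sub-Gaussian increments for the metric $Cs\rho^{b/2}$. For $\varepsilon\le1$, the box is covered by $(2/\varepsilon)^K$ balls of $\rho$-radius $\varepsilon$. Dudley's bound gives $\mathbb E\max_n\|\mathcal Pe_n\|\le Cs$.

This maximum is a supremum of Gaussian variables with variances at most $C2^{-j_x}$. By concentration, it exceeds $Cs+Cv2^{-j_x/2}$ with probability at most $e^{-v^2}$.

At most $(2J+1)^K$ boxes have $\max_x|j_x-\lfloor\log_2N\rfloor|=J$. For these boxes, take $v^2=C\ln(J+2)$ with $C$ large, and apply a union bound over all boxes, designs and maps $\mathcal P$. On each box $\ln(J+2)\le C\Lambda$, which proves the lemma. ∎

We work on the event of Lemmas A.1 and A.2, which has probability at least $1-\delta$.

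The functional $\mathcal G$ is 1-Lipschitz, positively homogeneous and superadditive. Since $\mathcal G(1)>0$ and $\mathcal H_\Omega$ is dense, we can fix $h_+\in\mathcal H_\Omega$ with $\mathcal G(h_+)=1$. Then
$$\mathcal G(h+sh_+)\ge\mathcal G(h)+s\qquad(h\in L^2(p),\ s\ge0).\tag{5}$$
In particular, $\tilde G_x$ has no atoms.

**Lemma A.3.** *The following hold in every state.*

- *(a) For $v\ge0$ and either sign, $\;ce^{-Cv^2}\le\tilde{\mathbb P}\big(\pm(\tilde G_x-m_x)\ge v/\sqrt{n_x}\big)\le e^{-cv^2}$.*
- *(b) $|m_x-G(x)|\le Cr(n_x)+C\sqrt{\Lambda/n_x}$. The first term can be omitted if $\alpha=1$.*
- *(c) If $\alpha<1$ and $f_x=0$, then $m_x\le-c_1r(n_x)+C\sqrt{\Lambda/n_x}$ for a constant $c_1>0$.*
- *(d) If $\lambda_j=O(j^{-2})$ and $\|f_x^c\|\ge s_0>0$, then $|m_x-G(x)|\le C\sqrt{\Lambda/n_x}$, where $C$ also depends on $s_0$.*

*Proof.* (a) The upper bound follows from Gaussian concentration and (3). Hence $E=\{|\tilde G_x-m_x|\le C_0/\sqrt{n_x}\}$ has probability at least $1/2$ for a constant $C_0$.

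Translate $E$ by $h=\pm(v+C_0)n_x^{-1/2}h_+^{[x]}$. By (5), the translate lies in the required tail event. By (2), $q_n(h)\le C(1+v^2)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\tilde{\mathbb P}(E+h)\ge\tilde{\mathbb P}(E)^2e^{-q_n(h)}$.

(b) Use $|m_x-G(x)|\le\|\mu_x-f_x\|+\tilde{\mathbb E}\|Z_x\|$, Lemma A.2 and (3). If $\alpha=1$, then $m_x-G(x)=\langle1,\mu_x-f_x\rangle$.

(c) By convexity and the symmetry of $Z_x$,
$$\tilde{\mathbb E}\|\mu_x^c+Z_x^c\|\ge\tilde{\mathbb E}\|Z_x^c\|\ge\tilde{\mathbb E}\|Z_x\|-C/\sqrt{n_x}.$$
Since $\tilde{\mathbb E}\|Z_x\|^4\le3(\operatorname{tr}\Sigma_x)^2$, Hölder's inequality gives $\tilde{\mathbb E}\|Z_x\|\ge cr(n_x)$. Lemma A.2 bounds the remaining term $\alpha\langle1,\mu_x\rangle$.

(d) For $a\ne0$, we have $0\le\|a+h\|-\|a\|-\langle a,h\rangle/\|a\|\le\|h\|^2/(2\|a\|)$. Taking $a=f_x^c$ and $h=(\tilde f_x-f_x)^c$ yields
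$$|m_x-G(x)|\le|\langle g_x,\mu_x-f_x\rangle|+\frac{\tilde{\mathbb E}\|\tilde f_x-f_x\|^2}{2s_0}\le C\Big(\sqrt{\Lambda/n_x}+r(n_x)^2+\Lambda/n_x\Big).$$
By (1) with $s=\sqrt{n_x}$, we have $r(n_x)^2\le C/\sqrt{n_x}$. This proves the claim when $\Lambda\le n_x$. Otherwise it follows from (b). ∎

### A.2 Bounds on the Acquisition Functions

**Lemma A.4.** *For large $T$ and every $x$,*
$$\mathrm{EI}(x)^2\le C/n_x,\qquad\mathrm{ES}(x)\le C/n_x,\qquad\mathrm{UCB}(x)-m_x\asymp\sqrt{L/n_x}.$$
*Moreover, let $z\in\mathcal X$ and $v\ge1$.*

- *(i) If $\bar m\le m_z+v/\sqrt{n_z}$, then $\mathrm{EI}(z)^2\ge ce^{-Cv^2}/n_z$.*
- *(ii) If $\tilde{\mathbb P}\big(|\max_{x\ne z}\tilde G_x-m_z|\le v/\sqrt{n_z}\big)\ge1/2$, then $\mathrm{ES}(z)\ge ce^{-Cv^2}/n_z$.*

*Proof.* The claims for EI and UCB follow from Lemma A.3(a). For (i), use
$$\mathrm{EI}(z)\ge n_z^{-1/2}\,\tilde{\mathbb P}\big(\tilde G_z\ge m_z+(v+1)/\sqrt{n_z}\big).$$

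*Upper bound for ES.* Write $Z_x(w)=a_w\cdot\omega$, where $\omega$ is a sequence of independent standard normal variables and $a_w\in\ell^2$. For fixed $w$, put $Y_w=\tilde f(x,w)+\eta$ and $b_w=a_w/\sqrt{|a_w|^2+\sigma^2}$. Then $|b_w|\le1$, and
$$\int b_w\otimes b_w\,p(w)\,\mathrm dw\preceq\sigma^{-2}\|\Sigma_x\|_{\rm op}I\preceq(C/n_x)I.$$

Let $E=\{X^*=x'\}$. Let $A_l$ be the symmetric coefficient tensors of the normalized Hermite expansion of $\tilde{\mathbb P}(E\mid\omega)$, so that $\sum_{l\ge1}|A_l|^2\le\tilde{\mathbb P}(E)$. Projecting onto the Hermite polynomials of the standardized $Y_w$ gives
$$\operatorname{Var}\tilde{\mathbb P}(E\mid Y_w)=\sum_{l\ge1}(A_l\cdot b_w^{\otimes l})^2\le\sum_{l\ge1}|A_l(b_w,\cdot,\dots,\cdot)|^2.$$
The integral of the right side against $p$ is at most $C\tilde{\mathbb P}(E)/n_x$. The KL divergence is at most the $\chi^2$ divergence, so
$$\mathrm{ES}(x)\le\sum_{x'}\int\frac{\operatorname{Var}\tilde{\mathbb P}(X^*=x'\mid Y_w)}{\tilde{\mathbb P}(X^*=x')}\,p(w)\,\mathrm dw\le C/n_x .$$

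*Lower bound for ES.* Let $E=\{X^*=z\}$, and let $\psi$ be the distribution function of $\max_{x\ne z}\tilde G_x$. The KL divergence of any law from a Gaussian law is at least the squared difference of their means divided by twice the Gaussian variance. Apply this to the laws of the observation at $z$ with and without conditioning on $E$. By independence of the designs,
$$\mathrm{ES}(z)\ge\frac{\|\tilde{\mathbb E}[\mathbf 1_EZ_z]\|^2}{2(1+\sigma^2)}=\frac{\|\tilde{\mathbb E}[\psi(\tilde G_z)Z_z]\|^2}{2(1+\sigma^2)}.\tag{6}$$

We claim that every continuous nondecreasing $\psi:\mathbb R\to[0,1]$ satisfies
$$\|\tilde{\mathbb E}[\psi(\tilde G_z)Z_z]\|\ge c\,n_z^{-1/2}\,\tilde{\mathbb E}\big|\psi(\tilde G_z)-\tilde{\mathbb E}\psi(\tilde G_z)\big|.\tag{7}$$
By mollification, we may assume that $\psi$ is smooth with bounded derivative. Put
$$\beta=\tilde{\mathbb E}\psi'(\tilde G_z),\qquad g=\tilde{\mathbb E}[\psi'(\tilde G_z)\nabla\mathcal G(\tilde f_z)].$$
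The gradient exists almost surely, since $\tilde f_z$ is almost surely nonconstant. Integration by parts gives $\tilde{\mathbb E}[\psi(\tilde G_z)Z_z]=\Sigma_zg$. We have $\|g\|\le\beta$, and (5) gives $\langle g,h_+\rangle\ge\beta$. Testing (3) with $h_+^{[z]}$ yields
$$\beta\|\Sigma_zg\|\ge\langle g,\Sigma_zg\rangle\ge c\beta^2/n_z.$$
By the Maurey–Pisier inequality, the expectation on the right of (7) is at most $C\beta/\sqrt{n_z}$. These two bounds prove (7).

Under the hypothesis of (ii), $\psi$ increases by at least $1/2$ across the interval $m_z\pm v/\sqrt{n_z}$. By Lemma A.3(a), $\tilde G_z$ falls on each side of this interval with probability at least $ce^{-Cv^2}$. The expectation on the right of (7) is therefore at least $ce^{-Cv^2}$. Now (6) gives (ii). ∎

The next lemma describes the reporting step. We abbreviate $\hat x=\hat x_T$.

**Lemma A.5.** *For every $\zeta\in(0,1)$, there is $\kappa>0$ such that the following holds for large $T$, with $u=\sqrt{\kappa L}$. At the reporting step, each $x\ne\hat x$ satisfies*
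$$m_{\hat x}-m_x>u\big(n_x^{-1/2}+n_{\hat x}^{-1/2}\big)\qquad\text{or}\qquad\min\{n_x,n_{\hat x}\}\ge T^{1-\zeta}.$$

*Proof.* Let $\mathcal C$ be the set of designs that violate the first inequality. It contains $\hat x$, and we may assume that it contains another design. Let $z$ minimize $n_x$ over $\mathcal C$. It suffices to prove $n_z\ge T^{1-\zeta}$.

Every $x\in\mathcal C$ satisfies $0\le\bar m-m_x\le2u/\sqrt{n_z}$. By Lemma A.3(a), with posterior probability at least $1/2$, all designs satisfy $|\tilde G_x-m_x|\le u/\sqrt{n_x}$. On that event, $\tilde G_x\le\bar m$ for $x\notin\mathcal C$, and $|\tilde G_x-m_z|\le3u/\sqrt{n_z}$ for $x\in\mathcal C$. Both hypotheses of Lemma A.4 thus hold with $v=3u$.

The design selected at this step has $n_x\ge T/K$, and its acquisition value is at least that of $z$. For EI and ES, Lemma A.4 gives $cT^{-C\kappa}/n_z\le C/T$. For UCB, it gives $(c\sqrt L-2u)/\sqrt{n_z}\le C\sqrt{L/T}$. A small $\kappa$ proves the claim in both cases. ∎

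### A.3 Proof of Theorem 4.1

**The function.** Choose $h_-\in\mathcal H_\Omega$ with mean zero and $\mathcal G(h_-)=-1$. Along the segment from $h_+$ to $h_-$, the functional $\mathcal G$ takes every value in $[-1,0]$. Every point of the segment other than $h_-$ has positive mean. Hence $\|h^c\|>0$ on the compact part of the segment where $\mathcal G(h)\le0$.

Fix a design $x^\circ$, and call all other designs *risky*. Scaling the segment by a small constant gives $s_0,\Delta_0>0$ with the following property. For every $\Delta\in(0,\Delta_0]$, there is an $f$ with $\|f\|_k\le B/2$ and
$$f_{x^\circ}=0,\qquad G(x)=-\Delta,\quad\|f_x^c\|\ge s_0\quad\text{for all risky }x.\tag{8}$$

Let $A\ge1$ be a constant to be chosen below. Let $N$ be the least integer with $D(N)\ge AL$, so that $D(N)\le2AL$. We prove the theorem with $C=4A$. By (1) and the hypothesis on $T$,
$$r(N)^2\ge\tfrac12\tau(4AL),\qquad L\le N\le\frac{4AL}{\tau(4AL)}\le4A\sqrt T.\tag{9}$$
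We use this $N$ in the definition of $\Lambda$. Put $\Delta_*=c_1r(N)/5$. Then $N\Delta_*^2\ge c_1^2AL/25$, and $\Delta_*\le\Delta_0$ for large $T$.

**Lemma A.6.** *For a suitable constant $A$, large $T$ and any $\Delta\in(0,\Delta_*]$ in (8), the design $x^\circ$ is evaluated at most $N-1$ times.*

*Proof.* Consider a step $t\le T$ with $n_{x^\circ}=N$. We show that $x^\circ$ is not selected. The constants $c,C$ in this proof do not depend on $A$.

Since $\Lambda=o(L)$, Lemma A.3(c) and (a) give
$$m_{x^\circ}\le-4\Delta_*,\qquad\tilde{\mathbb P}(\tilde G_{x^\circ}\ge-3\Delta_*)\le e^{-cAL}.\tag{10}$$
Let $z$ be a least evaluated risky design. By Lemma A.3(d), every risky $x$ satisfies
$$|m_x+\Delta|\le C\sqrt{\Lambda/n_x}\le C\sqrt{\Lambda/n_z}.\tag{11}$$

For UCB, Lemma A.4 and (11) give $\mathrm{UCB}(z)\ge-\Delta$. If $A$ is large, (10) gives $\mathrm{UCB}(x^\circ)\le-3\Delta_*$. This settles UCB.

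For EI and ES, (10), (11) and Lemma A.3(a) verify the hypotheses of Lemma A.4 with $v=C\sqrt\Lambda$. For (ii), the assumption $K\ge3$ provides a second risky design, which bounds $\max_{x\ne z}\tilde G_x$ from below. Writing $a(x)$ for $\mathrm{EI}(x)^2$ or $\mathrm{ES}(x)$, we obtain
$$a(z)\ge ce^{-C\Lambda}/n_z,\qquad a(x^\circ)\le C/N.\tag{12}$$
We distinguish two cases, using a constant $\theta\in(0,1)$.

*Case 1: every risky design has $n_x<\theta N$.* Then $\Lambda=\ln(e+\ln(N/n_z))$, so
$$Na(z)\ge\frac{c\,N/n_z}{(e+\ln(N/n_z))^{C}}.$$
The right side tends to infinity with $N/n_z$, and $N/n_z>1/\theta$. We can therefore fix $\theta$, independently of $A$, so that $a(z)>a(x^\circ)$.

*Case 2: some risky design $x$ has $n_x\ge\theta N$.* For large $T$, (11) gives $m_x\ge-2\Delta_*$. Hence $\tilde{\mathbb P}(\tilde G_x\le-3\Delta_*)\le e^{-c\theta AL}$. Choose $A$ so that this probability and the one in (10) are both at most $T^{-4}$.

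Since $\bar m\ge-2\Delta_*$, the Cauchy–Schwarz inequality gives
$$\mathrm{EI}(x^\circ)^2\le\operatorname{Var}(\tilde G_{x^\circ})\,\tilde{\mathbb P}(\tilde G_{x^\circ}\ge\bar m)\le CT^{-4}.$$

For ES, let $X'$ maximize $\tilde G_x$ over the risky designs, and let $J=\mathbf 1\{X^*=x^\circ\}$. The pair $(X',J)$ determines $X^*$, and $X'$ is independent of an observation at $x^\circ$. By the chain rule, $\mathrm{ES}(x^\circ)$ is at most the entropy of $J$. Since $\tilde{\mathbb P}(J=1)\le2T^{-4}$, this entropy is at most $T^{-3}$ for large $T$.

On the other hand, (12) gives $a(z)\ge cT^{-1}(e+\ln T)^{-C}$. Again $a(z)>a(x^\circ)$. ∎

**Part 1.** Take $\Delta=\Delta_*$. Lemma A.6 and (9) bound the number of evaluations of $x^*=x^\circ$.

Suppose that $\hat x=x^\circ$. Since $n_{x^\circ}\le N$, Lemma A.3(c) and (d) show that, at the reporting step, every risky $x$ satisfies
$$m_{x^\circ}-m_x\le-c_1r(N)+\Delta_*+C\sqrt\Lambda\,\big(n_x^{-1/2}+n_{x^\circ}^{-1/2}\big).$$
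Apply Lemma A.5 with $\zeta=1/4$. Its first alternative fails because $\Delta_*<c_1r(N)$ and $\Lambda=o(L)$. Its second alternative fails by (9). This contradiction shows that $\hat x$ is risky. Its regret is $\Delta_*\ge c\sqrt{\tau(4AL)}$.

**Part 2.** Take $\Delta=\vartheta/\sqrt N$ for a small constant $\vartheta$. For large $T$, we have $\Delta\le\Delta_*$, and the function $f'=f+2\Delta h_-^{[x^\circ]}$ has norm at most $B$. Every risky design has regret $\Delta$ under $f$, while $x^\circ$ has regret $\Delta$ under $f'$.

The laws of the first $N-1$ observations at $x^\circ$ under $f$ and $f'$ have KL divergence at most $C\vartheta^2$. By Pinsker's inequality, we can choose $\vartheta$ so that their total variation distance is at most $\delta$.

Let $E$ be the event that $x^\circ$ is evaluated at most $N-1$ times and a risky design is reported. Let $E'$ be the same event with $x^\circ$ reported. Both events depend on the sequence at $x^\circ$ only through its first $N-1$ observations. By Lemma A.6,
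$$\mathbb P_f(E)+\mathbb P_{f'}(E')\ge\mathbb P_f(E)+\mathbb P_f(E')-\delta\ge1-2\delta.$$
For one of the two functions, the regret is therefore $\Delta$ with probability at least $1/2-\delta$. Finally, (9) gives $\Delta\ge c\sqrt{\tau(4AL)/L}$. ∎

### A.4 Proof of Theorem 4.2

Take $N=1$, and let $u$ be as in Lemma A.5. Apply (1) with $s=cL$ for a sufficiently small $c$. Since $\Lambda=o(L)$, Lemma A.3(b) gives
$$|m_x-G(x)|\le\varepsilon_0+u/\sqrt{n_x},\qquad\varepsilon_0=C\sqrt{\tau(cL)}.$$
If $\alpha=1$, this holds with $\varepsilon_0=0$. Hence, at the reporting step,
$$G(x^*)-G(\hat x)\le2\varepsilon_0+u\big(n_{x^*}^{-1/2}+n_{\hat x}^{-1/2}\big)-(m_{\hat x}-m_{x^*}).$$
Suppose $x^*\ne\hat x$. Under the first alternative of Lemma A.5, the right side is at most $2\varepsilon_0$. Under the second, it is at most $2\varepsilon_0+2u/\sqrt{T^{1-\zeta}}$. ∎

### A.5 Proof of Theorem 4.3

Take $N=1$. The corrected means are $m'_x=m_x+(\ln T)\sqrt{\operatorname{tr}\Sigma_x}$. Since $r(n_x)^2\ge D(1)/n_x$, Lemma A.3(b) and (3) give, for large $T$,
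$$G(x)\le m'_x\le G(x)+C\,r(n_x)\ln T.$$

The bounds on EI in Lemma A.4 use only Lemma A.3(a), which is unaffected by the correction. At the reporting step, apply (i) to $z=\hat x$ with $v=1$, and compare with the selected design. This gives $c/n_{\hat x}\le C/T$. Since $D$ is increasing, $r(n_{\hat x})\le Cr(T)$. Therefore
$$G(x^*)\le m'_{x^*}\le m'_{\hat x}\le G(\hat x)+C\,r(T)\ln T.$$
The bound on $r(T)$ for Matérn kernels is given in Appendix B. ∎

## B Details for the Matérn and Gaussian Kernels

**Assumptions.** Both kernels are Hölder continuous and universal, so (K1) holds. The Gaussian kernel is the product of $k_\Omega$ and an invertible Gram matrix on $\mathcal X$, which gives (K2).

The Matérn RKHS on $\mathbb R^{d_1+d_2}$ is a Sobolev space. Extend $h$ from $\{x\}\times\Omega$ to this space without increasing its norm. Then multiply by a smooth, compactly supported function of the design that equals $1$ at $x$ and $0$ on $\mathcal X\setminus\{x\}$. This multiplication is bounded on the Sobolev space, so (K2) follows. For independent designs, (K2) is immediate.

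**Eigenvalues.** By the min-max principle, replacing $p$ with the uniform density changes each $\lambda_j$ by at most a constant factor.

For the Matérn kernel, $\lambda_j\asymp j^{-1-2\nu/d_2}$ [20, I]. Thus $\tau(s)\asymp s^{-2\nu/d_2}$, and (1) gives $r(T)=O(T^{-\nu/(2\nu+d_2)})$. The condition $\lambda_j=O(j^{-2})$ is equivalent to $\nu\ge d_2/2$.

For the Gaussian kernel on an interval, $\ln(1/\lambda_j)\asymp j\ln j$ as $j\to\infty$ [20, II]. On the cube, the eigenvalues are products of $d_2$ such values. Hence $\ln(1/\lambda_j)\asymp j^{1/d_2}\ln j$ and $\ln(1/\tau(s))\asymp s^{1/d_2}\ln s$.

**Proof of Corollary 4.1.** Take $\delta=1/4$. Substituting these estimates into Theorems 4.1 and 4.2 gives the table.

If $\lambda_j$ decays exponentially, Theorem 4.2 gives a polynomial rate. Conversely, Theorem 4.1 implies that, for all large $T$,
$$\tau(C\ln T)\le\max\{T^{-1/2}\ln T,\ \epsilon_T^2/c^2\}.$$
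A polynomial rate thus forces $\tau$ to decay exponentially. Since $\lambda_{j+1}\le\tau(j)$, the eigenvalues also decay exponentially. ∎
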